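# How Much Does Convexity of the Loss Function Cost? Application to Label Distribution Learning with Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability bounds for stochastic gradient descent (SGD) favour losses that are convex in the trained weights. We determine the price of this choice on an explicit task: learning a parity with $d$ hidden bits from inputs of random length, with labels flipped at rate $\eta\le 1/4$. We allow every convex Lipschitz loss on a Hilbert space of any dimension, and every way of decoding predictions from the weights. Suppose that small excess loss must imply a non-trivial mean absolute error. Then the smallest possible normalized Lipschitz constant is $\exp(\Theta(\sqrt{\eta d}))$, up to factors polynomial in $d$. It is polynomial without noise and superpolynomial at every constant noise rate. We prove a corresponding sample lower bound for SGD, provided that the decoder is Lipschitz and the stability term of the run is small. In contrast, SGD with the squared Hellinger loss learns the task from polynomially many samples, using a linear softmax model and meeting the same two provisos.

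## 1. Introduction

Age estimation systems are often trained by label distribution learning (LDL). Each age is encoded as a distribution over classes, and the model minimizes a divergence from that distribution (Geng, 2016). The usual choice is the Kullback–Leibler (KL) divergence. Akbari et al. (2021) proposed the Generalized Jeffries–Matusita (GJM) loss, whose default member is the squared Hellinger distance. They argued that a loss should be chosen for the stability it gives to SGD.

Their analysis bounds the gap between training loss and test loss. It leaves open the optimization error and the relation between the loss and a measure such as the mean absolute error (MAE). Both are needed to compare losses, since rescaling a loss changes its Lipschitz constant at will. Moreover, the underlying stability argument of Hardt et al. (2016) needs convexity in the *weights*. On a linear softmax model, KL has this property and GJM does not.

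This raises a general question. If SGD learns a task efficiently with a non-convex loss, can some convex loss do the same? The question is most demanding when the designer may choose any features, any number of auxiliary weights and any nonlinear decoder.

We show that the answer is no, for losses whose near-minimizers are required to predict well. The cause is label noise. On our task a convex loss of polynomial cost exists when the labels are clean, while noise rate $\eta\le1/4$ makes the optimal cost $\exp(\Theta(\sqrt{\eta d}))$ up to polynomial factors. The lower bound extends to the iterates of SGD, including early stopping and multiple passes, when the decoder is Lipschitz and the stability term is small.

Our second contribution is a full analysis of the GJM loss on the same task, covering optimization, sampling error and MAE. With high probability, SGD reaches the Bayes-optimal MAE from polynomially many samples. The advantage of GJM over KL can thus be superpolynomial. On this task it comes from non-convexity.

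## 2. Related Work

Uniform stability was developed by Bousquet and Elisseeff (2002), applied to SGD by Hardt et al. (2016), and analyzed for non-smooth convex losses by Bassily et al. (2020).

Long and Servedio (2010) showed that random label noise defeats convex potential boosters. Related barriers for convex losses of a scalar score are due to Ben-David et al. (2012), Daniely et al. (2014) and Diakonikolas et al. (2019). The Long–Servedio example can be evaded by another convex loss (van Rooyen et al., 2015) or another model (Mansour et al., 2023). Separations between kernel methods and neural networks allow arbitrary features but require a linear read-out (Daniely and Malach, 2020; see also Kamath et al., 2020). Our lower bound leaves the convex loss, the features and the read-out all free.

The closest work is that of Feldman et al. (2017). They rule out general convex relaxations by simulating stochastic convex optimization with statistical queries. That method applies only to tasks that are hard for statistical queries, and ours is solved by $d$ such queries. Lower bounds for non-adaptive queries do not suffice either, because convex optimization can itself require adaptivity (Dagan and Feldman, 2020). Ramaswamy and Agarwal (2016) and Chornomaz et al. (2025) bound the dimension of convex surrogates, whereas our main bound holds in every dimension. To our knowledge, it is the first superpolynomial lower bound against all convex Lipschitz losses, with arbitrary decoders, on a task that is easy for both statistical queries and SGD.

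Our task is related to masked parities (Kasiviswanathan et al., 2011), staircase functions (Abbe et al., 2021) and parities with mixed inputs (Abbe et al., 2023). The use of Bessel's inequality follows Blum et al. (1994). The new ingredient is a recursion on Jensen gaps.

## 3. Problem Formulation

Throughout, $d\ge32$, $0\le\eta<1/2$ and $\rho=1-2\eta$. There are two age groups, coded $y=+1$ and $y=-1$. For a hidden vector $s\in\{0,1\}^d$, an example $z=(x,y)\sim P_s$ is generated as follows.

1. Draw a length $J$ uniformly from $\{1,\dots,d\}$. The length is part of the input.
2. Draw $x_1,\dots,x_J$ independently, equal to $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Set $x_i=0$ for $i>J$.
3. Set $y=\chi_s(x):=(-1)^{s\cdot x}$, and flip it with probability $\eta$.

For a predictor $h$ with values in $[-1,1]$,
$$
\mathrm{MAE}_s(h)=\mathbb E|h(x)-y|=1-\rho\,\mathrm{cor}_s(h),\qquad \mathrm{cor}_s(h):=\mathbb E[h(x)\chi_s(x)].
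$$
The zero predictor has MAE $1$, and the optimum is $2\eta$. The condition $\mathrm{cor}_s(h)\ge\frac12$ says that $h$ closes half of this gap.

Write $s_{\le k}$ for the first $k$ bits of $s$, and put $\phi_s(z)=y\chi_s(x)$. Let $Q_j$ be the law of an input of length $j$ paired with an independent uniform label. Then
$$
P_s=\frac1d\sum_{j=1}^d(1+\rho\phi_s)\,Q_j. \tag{1}
$$
Under $Q_j$, the function $\phi_s$ depends only on $s_{\le j}$. The $2^j$ functions so obtained are orthonormal, because $\mathbb E(-1)^{x_i}=0$ for $i\le j$.

The bits can be learned one at a time. If $s_{\le j-1}$ is known and $v$ extends it by one bit, then $\mathbf 1\{J=j\}\phi_v$ has mean $\rho/d$ when that bit is correct and mean $0$ otherwise.

## 4. Preliminaries

**Definition 1 (Formulation).** A formulation consists of:

- a nonempty closed convex subset $\Theta$ of a real Hilbert space;
- a loss $\ell(\cdot;z)$ that is $\gamma$-Lipschitz on $\Theta$ for each $z$;
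- a decoder assigning to each $\theta\in\Theta$ a predictor $h_\theta$ with values in $[-1,1]$.

It may depend on $d$ and $\eta$, but not on $s$. It is *convex* if every $\ell(\cdot;z)$ is convex. Its true risk is $R_s(\theta)=\mathbb E_{z\sim P_s}\ell(\theta;z)$.

We extend a convex loss to the whole space by $\inf_{\theta'\in\Theta}\{\ell(\theta';z)+\gamma\|\theta-\theta'\|\}$. The extension is convex and $\gamma$-Lipschitz, so subgradients exist and have norm at most $\gamma$.

**Definition 2 (Calibration and Cost).** A formulation is $\varepsilon$-calibrated if, for all $s$ and all $\theta\in\Theta$,
$$
R_s(\theta)\le\inf_\Theta R_s+\varepsilon\quad\Longrightarrow\quad \mathrm{cor}_s(h_\theta)\ge\tfrac12 .
$$
If $\Theta$ lies in a ball of radius $B$, its cost is $\kappa=\gamma B/\varepsilon$.

The cost is the Lipschitz constant in scale-free units. For a convex formulation, the standard guarantee for SGD reaches excess risk $\varepsilon$ after $O(\kappa^2)$ samples.

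Given $N$ independent examples and a fixed $\theta_0\in\Theta$, SGD computes
$$
\theta_t=\Pi_\Theta(\theta_{t-1}-\lambda_tg_t),\qquad t=1,\dots,T.
$$
Here $\Pi_\Theta$ is the projection onto $\Theta$, the rates $\lambda_t>0$ are fixed, and $g_t$ is a (sub)gradient of $\ell(\cdot;z_{i_t})$ at $\theta_{t-1}$. The indices $i_t$ are either independent and uniform, or equal to $t$ with $T\le N$ (one pass). The output $\hat\theta$ is a fixed convex combination of the iterates, such as the last one.

**Definition 3 (Stability Term).** Suppose that $|h_\theta(x)-h_{\theta'}(x)|\le\Lambda\|\theta-\theta'\|$ for all $x,\theta,\theta'$. With $\tau=\sum_t\lambda_t$, the stability term of the run is
$$
\nu=\Lambda\gamma\Big(3\sqrt{\textstyle\sum_t\lambda_t^2}+\frac{\tau}{\sqrt N}\Big).
$$

For a constant learning rate, $\nu=\Lambda\gamma\tau(3/\sqrt T+1/\sqrt N)$. At fixed confidence and up to constants, this is the second term of bound (17) in Akbari et al. (2021). One factor $\gamma$ becomes $\Lambda$ because performance is measured by MAE.

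From now on, expectations over $s$ are uniform on $\{0,1\}^d$.

**Lemma 1.** *If the predictor $h^s$ depends on $s$ only through $s_{\le k}$, then $\mathbb E_s\,\mathrm{cor}_s(h^s)\le(k+1)/d$.*

*Proof.* Each length $j\le k$ contributes at most $1/d$. For $j>k$, averaging $\chi_s(x)$ over $s_{k+1},\dots,s_j$ gives zero unless $x_{k+1}=\dots=x_j=0$. This length therefore contributes at most $2^{-(j-k)}/d$. ∎

## 5. Loss Functions

For a label distribution $\mathbf y$ and a prediction $q$ over $K$ classes, the KL loss and the GJM loss with $\alpha=1/2$ are
$$
\ell_{KL}(q,\mathbf y)=\sum_n\mathbf y_n\log\frac{\mathbf y_n}{q_n},\qquad
\ell_{GJM}(q,\mathbf y)=\sum_n\big(\sqrt{\mathbf y_n}-\sqrt{q_n}\big)^2 .
$$
If $q$ is the softmax of logits that are affine in $\theta$, then $\ell_{KL}$ is convex in $\theta$. This covers a head trained on any frozen network, and any linearized network. The results of this section concern all convex losses. The remaining proofs are in the supplementary material.

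### Loss Function Properties

For $\eta>0$, put
$$
\Gamma_k=\frac8\eta\exp\Big(-\frac{\sqrt{\eta k}}3\Big).
$$
The first theorem says that a convex loss is almost indifferent to the later bits of $s$.

**Theorem 1.** *Let $\eta>0$, and let the loss be convex and $\gamma$-Lipschitz. Let the points $\theta_s\in\Theta$, $s\in\{0,1\}^d$, lie in a ball of radius $B$. Define*
$$
\mu_k=\mathbb E[\theta_s\mid s_{\le k}],\qquad \Delta_k=\mathbb E_s\big[R_s(\mu_k)-R_s(\theta_s)\big].
$$
*If $\Delta_k\ge0$ for all $0\le k\le d$, then $\Delta_k\le\gamma B\,\Gamma_k$ for all $0\le k\le d$.*

**Remark.** To see why, fix a window size $m$ and replace $\theta_s$ by $\mu_k$. On inputs of length at most $k$, Jensen's inequality shows that this can only help. On inputs longer than $k+m$ it also helps, up to a small error, because one label barely moves the mean of $\theta_s$. Only the $m$ lengths in between can suffer, and noise limits their harm to a multiple of their own Jensen gaps. Since the replacement never helps overall, the gaps must decay geometrically from one window to the next.

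**Theorem 2.** *For $\eta>0$, every calibrated convex formulation has cost*
$$
\kappa\ \ge\ \frac\eta{32}\exp\Big(\frac{\sqrt{\eta d}}{12}\Big).
$$

The decoder in Theorem 2 need not be continuous or computable. In finite dimension, boundedness can replace the Euclidean Lipschitz condition.

**Corollary 1.** *Let $\eta>0$, let $\Theta\subseteq\mathbb R^D$ be convex, and let each $\ell(\cdot;z):\Theta\to[0,1]$ be convex. If the implication in Definition 2 holds for some decoder, then $D/\varepsilon^2\ge\frac\eta{256}\exp(\sqrt{\eta d}/12)$.*

The exponent $\sqrt{\eta d}$ is sharp.

**Theorem 3.** *For $0\le\eta\le1/4$, there is a calibrated convex formulation with cost*
$$
\kappa=O\big(d^4\exp(4\sqrt{\eta d})\big).
$$
*On this formulation, one-pass SGD with $N=O(d\kappa^2)$ has $\nu\le1/8$ and $\mathbb E\,\mathrm{cor}_s(h_{\hat\theta})\ge1/2$ for every $s$.*

For $\eta\le1/4$, a convex formulation of polynomial cost therefore exists exactly when $\eta=O((\log d)^2/d)$. The construction in Theorem 3 has exponential dimension, and we make no claim about its running time.

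## 6. Stability and Sample Complexity Bound

SGD need not end near a minimizer, and its path could carry information that the minimizers lack. The next theorem therefore makes no assumption of calibration.

**Theorem 4.** *Let $\eta>0$, and run SGD on a convex formulation with a $\Lambda$-Lipschitz decoder. For every $0\le k\le d$,*
$$
\mathbb E_s\mathbb E\,\mathrm{cor}_s(h_{\hat\theta})\le\frac{k+1}d+\nu\big(1+\sqrt{2N\Gamma_k}\big).
$$
*In particular, if $\nu\le1/8$ and the left side is at least $1/2$, then*
$$
N\ \ge\ \frac\eta4\exp\Big(\frac{\sqrt{\eta d}}{12}\Big).
$$

**Remark.** The theorem needs neither smoothness nor a bounded domain. Random features and random initialization are covered by conditioning on them. Some restriction such as the one on $\nu$ is necessary. With orthonormal vectors $e_z$, one pass on the linear loss $-\langle\theta,e_z\rangle$ stores the entire sample, and an unrestricted decoder could then do all the learning itself.

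## 7. Evaluation of the GJM and KL Losses

### 7.1. Settings

Fix $\sigma\ge1$, and let $M=2d+\lceil16\sigma^2\rceil$ and $K=2M$. Attach the integers $-M+1,\dots,M$ to the $K$ age classes, giving the even integers to the younger half and the odd integers to the older half. Encode the label $y$ as the uniform distribution on the $M$ classes with $(-1)^n=y$.

The model has weights $\theta\in\Theta=[-1,2]^d$ and predicts
$$
q_n\ \propto\ \exp\big((n\,\theta\cdot x-n^2/2)/\sigma^2\big). \tag{2}
$$
Its logits are affine in $\theta$. The decoder $h_\theta(x)$ is $2\cos(\pi\theta\cdot x)$ clipped to $[-1,1]$. Its sign is the age group of the most probable class.

### 7.2. Evaluation

**Theorem 5.** *Let $0\le\eta<1/2$ and $0<\delta<1$. For a suitable $\sigma^2=O(\log(d/\rho))$, model (2) with the loss $\ell_{GJM}$ is calibrated with cost $O(d/\rho)$. Moreover, start one-pass SGD at $(\frac12,\dots,\frac12)$ with a suitable constant learning rate and*
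$$
N=O\big(\rho^{-2}d^6(\log d)^2\log(d/\delta)\big).
$$
*Then $\nu\le1/8$. For every $s$, with probability at least $1-\delta$, the last iterate satisfies $h_{\theta_N}=\chi_s$ on every input, and so attains the optimal MAE $2\eta$.*

Theorems 4 and 5 give the separation.

**Corollary 2.** *Fix $0<\eta<1/2$, and consider SGD runs with a Lipschitz decoder and $\nu\le1/8$. With the GJM loss, $O(d^6\log^3d)$ samples suffice to achieve $\mathbb E\,\mathrm{cor}_s\ge1/2$ for every $s$. With any convex loss, $\exp(\Omega(\sqrt d))$ samples are necessary. This includes KL with any logits affine in the weights and any label encoding.*

## 8. Conclusion and Future Work

Under label noise, convexity of the loss can carry a superpolynomial cost that no choice of features or decoder removes from a calibrated formulation. On the same task, the GJM loss succeeds with a linear softmax model and a small stability term. The stability term alone therefore cannot guide the choice of a loss.

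The task is synthetic, and the results do not predict the size of the effect on face images. The lower bounds also do not apply to KL on a network trained end to end, since that objective is non-convex. It would be valuable to know whether the same barrier holds for large-margin halfspaces with Massart noise.

## Supplementary Material

### A. Proof of Theorem 1

The sequence $(\mu_k)$ is a martingale ending at $\mu_d=\theta_s$, so $\mathbb E\|\mu_k-\mu_i\|^2\le B^2$ for all $i,k$. Let $\mathbb E_j$ denote expectation over $s$ and an *independent* $z\sim Q_j$. By (1),
$$
\Delta_k=\frac1d\sum_{j=1}^d(A_k^j-A_d^j),\qquad A_k^j:=\mathbb E_j\big[(1+\rho\phi_s(z))\,\ell(\mu_k;z)\big].
$$
Fix an integer $m\ge1$ and put $e_m=2^{-m/2}\gamma B$.

**Step 1: decorrelation.** Let $j\ge m$ and $i=j-m$. Let $v$ be a function of $(s_{\le i},z)$ and $\xi$ a function of $s$, with values in the same Hilbert space. Given $s_{\le i}$, the $2^m$ possible functions $\phi_s$ are orthonormal under $Q_j$. Bessel's inequality gives
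$$
\mathbb E_s\big\|\mathbb E_{z\sim Q_j}[\phi_sv]\big\|^2\le2^{-m}\,\mathbb E_j\|v\|^2 .
$$
By Cauchy–Schwarz,
$$
\big|\mathbb E_j[\phi_s\langle v,\xi\rangle]\big|\le2^{-m/2}\big(\mathbb E_j\|v\|^2\;\mathbb E\|\xi\|^2\big)^{1/2}. \tag{3}
$$

**Step 2: one length at a time.** If $k\ge j$, the nonnegative weight $1+\rho\phi_s$ is determined by $(s_{\le k},z)$. Conditional Jensen gives
$$
A_k^j-A_d^j\le0\qquad(k\ge j). \tag{4}
$$

Now let $j\ge m$ and $i=j-m$. Choose $g\in\partial\ell(\mu_i;z)$ as a function of $(s_{\le i},z)$. For $k\ge i$, define
$$
D_k=\ell(\mu_k;z)-\ell(\mu_i;z)-\langle g,\mu_k-\mu_i\rangle\ge0,\qquad G_j=\mathbb E_j[(1+\rho\phi_s)D_d].
$$
The linear term has mean zero under $\mathbb E_j$. Hence $\mathbb E_jD_d\le\gamma B$ and $0\le G_j\le2\gamma B$.

For $k\ge i$ we have
$$
\ell(\mu_k;z)-\ell(\mu_d;z)=D_k-D_d+\langle g,\mu_k-\mu_d\rangle .
$$
The last term has mean zero, and by (3) its product with $\phi_s$ has mean at most $e_m$. Therefore
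$$
A_k^j-A_d^j\le\mathbb E_j[(1+\rho\phi_s)D_k]-G_j+e_m\qquad(k\ge i). \tag{5}
$$
Nonnegativity of $D_k$ and $D_d$, together with conditional Jensen, gives
$$
\mathbb E_j[(1+\rho\phi_s)D_k]\le(1+\rho)\mathbb E_jD_k\le(1+\rho)\mathbb E_jD_d\le\frac{1+\rho}{1-\rho}\,G_j .
$$
This is where label noise is used. With $c=2\rho/(1-\rho)=(1-2\eta)/\eta$, we obtain
$$
A_k^j-A_d^j\le cG_j+e_m\qquad(k\ge j-m). \tag{6}
$$

For $k\le i$, put $v=\ell(\mu_k;z)-\ell(\mu_i;z)$. Jensen gives $\mathbb E_jv\le0$, and (3) with $\xi=1$ gives $|\mathbb E_j[\phi_sv]|\le e_m$. Thus $A_k^j-A_i^j\le e_m$. Adding (5) at $k=i$, where $D_i=0$, gives
$$
A_k^j-A_d^j\le-G_j+2e_m\qquad(k\le j-m). \tag{7}
$$

**Step 3: the recursion.** For $k\ge m$, let $U_k=\frac1d\sum_{k<j\le d}G_j$, so that $0\le U_k\le2\gamma B$. Apply (4) to $j\le k$, (6) to $k<j\le k+m$, and (7) to $j>k+m$. For $m\le k\le d$ this gives
$$
0\le\Delta_k\le cU_k-(1+c)U_{k+m}+2e_m. \tag{8}
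$$
Put $r=c/(1+c)$, which is at most $1-\eta$. Then (8) implies
$$
U_{k+m}-2e_m\le r\,(U_k-2e_m).
$$
Iterating from an index in $[m,2m)$ gives $U_k\le2e_m+2\gamma Br^{\lfloor k/m\rfloor-1}$. Substitute this into (8) and use $1+c\le1/\eta$:
$$
\Delta_k\le\frac{2\gamma B}\eta\Big(2^{-m/2}+\exp(1-\eta k/m)\Big)\qquad(m\le k\le d).
$$

Let $X=\sqrt{\eta k}$. If $X\ge1$, choose $m=\lceil X\rceil$, so that $m\le2X\le k$. The bracket is then at most $4\exp(-X/3)$, as required. If $X<1$, then $\Gamma_k>1$, and the Lipschitz bound $\Delta_k\le\gamma B$ suffices. ∎

### B. Proofs of Theorem 2 and Corollary 1

*Theorem 2.* Let $\theta_s$ minimize $R_s$ on $\Theta$. A minimizer exists because $\Theta$ is closed, bounded and convex. Then $\Delta_k\ge0$ for all $k$, so Theorem 1 applies.

Take $k=\lfloor d/8\rfloor-1$, which is at least $d/16$. Let $p$ be the probability over $s$ that $R_s(\mu_k)-R_s(\theta_s)>\varepsilon$. Markov's inequality gives $p\le\kappa\Gamma_k$. Lemma 1 and calibration give
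$$
\tfrac18\ge\mathbb E_s\,\mathrm{cor}_s(h_{\mu_k})\ge\tfrac12(1-p)-p .
$$
Thus $p\ge1/4$ and $\kappa\ge1/(4\Gamma_k)$, which implies the stated bound. ∎

*Corollary 1.* By Lemma 1 with $k=0$, no single point is $\varepsilon$-optimal for every $s$. In particular, $\varepsilon<1$. Choose an $\varepsilon/4$-optimal point for each $s$, and let $\mathcal P$ be their convex hull. It has dimension between $1$ and $D$.

By John's theorem, there are coordinates on the affine hull of $\mathcal P$ in which $\mathcal P$ contains the unit ball and lies in the concentric ball of radius $D$. Let $\mathcal P'=(1-\varepsilon/4)\mathcal P$. The ball of radius $\varepsilon/4$ around each point of $\mathcal P'$ lies in $\mathcal P$. A convex function from $\mathcal P$ to $[0,1]$ is therefore $(4/\varepsilon)$-Lipschitz on $\mathcal P'$.

Convexity also gives $\inf_{\mathcal P'}R_s\le\inf_\Theta R_s+\varepsilon/2$. The restriction to $\mathcal P'$ is thus $\varepsilon/2$-calibrated, with cost at most $8D/\varepsilon^2$. Apply Theorem 2. ∎

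### C. Proof of Theorem 3

Put $\eta'=\max(\eta,1/d)$ and $X=\sqrt{\eta'd}$, and set
$$
m=\lceil4X\rceil,\qquad a=(1-3\eta')^{1/m},\qquad \varepsilon=\frac{a^d}{16d^2},\qquad \beta=2^{1-m}\varepsilon .
$$

**Construction.** For a probability distribution $p$ on $\{0,1\}^d$ and a nonempty prefix $v$, let $p(v)$ be the mass of the strings that extend $v$. Let $\Theta$ be the set of all vectors $(p(v))_v$. It is compact and convex, and it lies in the ball of radius $B=\sqrt d$. For an example of length $j$, define
$$
\ell(p;z)=a^j\sum_{|v|=j,\ \phi_v(z)=-1}(p(v)-\beta)_+ .
$$
This loss is convex. At each point of $\Theta$, at most $1/\beta$ prefixes of length $j$ have mass at least $\beta$. Differentiating along segments shows that we may take $\gamma=\beta^{-1/2}$.

The decoder is $h_p=\sum_{s'}\psi(p(s'))\chi_{s'}$, where $\psi(t)=\min\{1,(4t-2)_+\}$. At most one term is nonzero. So $h_p$ takes values in $[-1,1]$, and $\Lambda\le4\sqrt2$.

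**Calibration.** Given length $j$, the event $\phi_v(z)=-1$ has probability $\eta$ if $v=s_{\le j}$, and $1/2$ otherwise. Hence
$$
R_s(p)=\frac1d\sum_ja^j\Big[\eta\,(p(s_{\le j})-\beta)_++\frac12\sum_{|v|=j,\ v\ne s_{\le j}}(p(v)-\beta)_+\Big].
$$
Let $w_i$ be the mass of the strings that first differ from $s$ at position $i$. Then $p(s_{\le j})=1-\sum_{i\le j}w_i$. At length $j\ge i$, the mass $w_i$ is spread over $2^{j-i}$ prefixes. Their terms in the inner sum total at least $w_i-2^{j-i}\beta$.

Keep these terms only when $j-i<m$, and compare with the point mass $p^*$ at $s$:
$$
R_s(p)-R_s(p^*)\ge\frac1d\sum_iw_i\Big[\frac12\sum_{j=i}^{\min(d,i+m-1)}a^j-\eta\sum_{j=i}^da^j\Big]-2^{m-1}\beta .
$$
The first geometric sum is at least $1-a^m=3\eta'$ times the second. The bracket is therefore at least $\eta'a^d/2\ge a^d/(2d)$, and
$$
R_s(p)-R_s(p^*)\ge8\varepsilon\,(1-p(s))-\varepsilon .
$$
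Every $\varepsilon$-optimal $p$ thus has $p(s)\ge3/4$, and so $h_p=\chi_s$.

**Cost.** Since $-\log(1-t)\le2t$ on $[0,3/4]$, we have $a^{-d}\le\exp(3X/2)$. Therefore
$$
\kappa=\sqrt d\;2^{(m-1)/2}\varepsilon^{-3/2}\le64\,d^{7/2}\exp(4X).
$$
The bound follows from $X\le1+\sqrt{\eta d}$.

**SGD.** Use one pass with $\lambda_t=\tau/N$ and $\tau=16B^2/\varepsilon$, and output the average of $\theta_0,\dots,\theta_{N-1}$. The standard bound for projected SGD gives expected excess risk at most $2B^2/\tau+\gamma^2\tau/(2N)$.

Take $N$ to be a large constant multiple of $d\kappa^2$. The expected excess is then at most $\varepsilon/4$, and $\nu=4\Lambda\gamma\tau/\sqrt N\le1/8$. By Markov's inequality, $h_{\hat\theta}=\chi_s$ with probability at least $3/4$. The expected correlation is therefore at least $1/2$. ∎

### D. Proof of Theorem 4

For each $s$, define a deterministic proximal path by $u_0=\theta_0$ and
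$$
u_t=\arg\min_{u\in\Theta}\Big\{R_s(u)+\frac{\|u-u_{t-1}\|^2}{2\lambda_t}\Big\}.
$$
There are finitely many possible examples. By the subdifferential sum rule, there are $\tilde g_t(z)\in\partial\ell(u_t;z)$ such that
$$
u_t=\Pi_\Theta(u_{t-1}-\lambda_t\zeta_t),\qquad \zeta_t=\mathbb E_{z\sim P_s}\tilde g_t(z).
$$
In particular, $\|u_t-u_{t-1}\|\le\lambda_t\gamma$ and $\|u_t-\theta_0\|\le\gamma\tau$.

**Step 1: SGD stays near the path.** This step adapts the monotonicity argument of Bassily et al. (2020). Put $e_t=\theta_t-u_t$. Projection is non-expansive, so
$$
\|e_t\|^2\le\|e_{t-1}\|^2-2\lambda_t\langle g_t-\zeta_t,e_{t-1}\rangle+4\lambda_t^2\gamma^2 .
$$
Write $e_{t-1}=(\theta_{t-1}-u_t)+(u_t-u_{t-1})$. Monotonicity of subgradients then gives
$$
\langle g_t-\tilde g_t(z_{i_t}),e_{t-1}\rangle\ge-2\lambda_t\gamma^2 .
$$

It remains to treat $\tilde g_t(z_{i_t})-\zeta_t$. For one pass, its mean given the past is zero. For uniform indices, its mean given the sample and the past is $\frac1N\sum_i\tilde g_t(z_i)-\zeta_t$. This has root mean square at most $\gamma/\sqrt N$, because $\tilde g_t$ does not depend on the sample.

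Thus $a_t=(\mathbb E\|e_t\|^2)^{1/2}$ satisfies
$$
a_t^2\le a_{t-1}^2+2\lambda_t\gamma a_{t-1}/\sqrt N+8\lambda_t^2\gamma^2 .
$$
By induction,
$$
a_t\le\frac{\gamma}{\sqrt N}\sum_{t'\le t}\lambda_{t'}+3\gamma\Big(\sum_{t'\le t}\lambda_{t'}^2\Big)^{1/2}.
$$
In particular, $\Lambda a_t\le\nu$.

**Step 2: the path barely depends on the later bits.** Let $\mu_{k,t}=\mathbb E[u_t\mid s_{\le k}]$, which lies in $\Theta$, and let $V_{k,t}=\mathbb E_s\|u_t-\mu_{k,t}\|^2$. Optimality of $u_t$ gives
$$
\lambda_t\big(R_s(\mu_{k,t})-R_s(u_t)\big)\ge\langle u_t-u_{t-1},\,u_t-\mu_{k,t}\rangle .
$$
The mean of the right side is
$$
V_{k,t}-\mathbb E_s\langle u_{t-1}-\mu_{k,t-1},\,u_t-\mu_{k,t}\rangle\ge\tfrac12(V_{k,t}-V_{k,t-1}).
$$
Summing over $t$, we obtain for every $k$ and every $T'\le T$
$$
\sum_{t\le T'}\lambda_t\,\mathbb E_s\big[R_s(\mu_{k,t})-R_s(u_t)\big]\ge\tfrac12V_{k,T'}\ge0. \tag{9}
$$

Regard $(u_1,\dots,u_{T'})$ as one point of the product space with squared norm $\sum_t\lambda_t\|u_t\|^2$. On this space the loss $\sum_t\lambda_t\ell(u_t;z)$ is convex and $\gamma\sqrt\tau$-Lipschitz. All paths lie within distance $\gamma\tau^{3/2}$ of the constant path at $\theta_0$. The left side of (9) is the quantity $\Delta_k$ for this loss, and it is nonnegative for every $k$. Theorem 1 therefore gives
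$$
V_{k,T'}\le2\gamma^2\tau^2\,\Gamma_k .
$$

**Step 3: conclusion.** Combine the points $\mu_{k,t}$ with the weights that define $\hat\theta$, and call the result $\hat\mu$. It depends only on $s_{\le k}$. Steps 1 and 2 give
$$
\Lambda\,\mathbb E\|\hat\theta-\hat\mu\|\le\nu+\Lambda\gamma\tau\sqrt{2\Gamma_k}\le\nu\big(1+\sqrt{2N\Gamma_k}\big).
$$
Applying Lemma 1 to $h_{\hat\mu}$ proves the first claim. For the second, take $k=\lfloor d/8\rfloor-1$. The hypotheses give $\frac12\le\frac14+\frac18\sqrt{2N\Gamma_k}$, so $N\ge2/\Gamma_k$. ∎

### E. Proof of Theorem 5

**Step 1: the shape of the loss.** Put $u=\theta\cdot x$, so that $|u|\le2d$, and let $\omega=\exp(-\pi^2\sigma^2)$. With sums over the $K$ classes,
$$
\ell_{GJM}=2-\frac2{\sqrt M}\cdot\frac{\sum_{(-1)^n=y}\exp(-(n-u)^2/4\sigma^2)}{\big(\sum_n\exp(-(n-u)^2/2\sigma^2)\big)^{1/2}} .
$$
If both sums are extended to all integers, Poisson summation evaluates them as
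$$
\sigma\sqrt\pi\sum_{r\in\mathbb Z}y^r\omega^{r^2}\cos(\pi ru)
\qquad\text{and}\qquad
\sigma\sqrt{2\pi}\sum_{r\in\mathbb Z}\omega^{2r^2}\cos(2\pi ru).
$$
Every added term has $|n-u|\ge16\sigma^2$. The total of these terms, and its derivative in $u$, are $O(\sigma\exp(-32\sigma^2))=O(\sigma\omega^2)$.

Consequently, once $\sigma$ exceeds an absolute constant,
$$
\ell_{GJM}=\text{const}+A\big(-y\cos(\pi u)+f(u,y)\big),\qquad |f|+|\partial_uf|\le C\omega. \tag{10}
$$
Here $A=4\omega(\sigma/M)^{1/2}(\pi/2)^{1/4}$, and $C$ is an absolute constant.

Put $b=1/(12d)$ and $\bar\tau=2d^2\log(6d)/\rho$. Choose $\sigma^2=O(\log(d/\rho))$ so that $C\omega\bar\tau\le b/2$. Then $C\omega\le\rho/16$. We may take $\gamma=2\pi A\sqrt d$ and $\Lambda=2\pi\sqrt d$.

Let $e=\theta-s$ and $p(t)=(1+\cos\pi t)/2$. Since $s\cdot x$ is an integer,
$$
\mathbb E[y\cos(\pi\theta\cdot x)]=\rho F(e),\qquad F(e):=\mathbb E\cos(\pi e\cdot x)=\frac1d\sum_j\prod_{i\le j}p(e_i). \tag{11}
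$$

**Step 2: calibration.** Take $\varepsilon=A\rho/8$. Comparing an $\varepsilon$-optimal $\theta$ with the point $s\in\Theta$ in (10) gives
$$
\rho(1-F(e))\le\rho/8+2C\omega\le\rho/4 .
$$
Pointwise, $1-h_\theta\chi_s\le2(1-\cos(\pi e\cdot x))$. Hence $\mathrm{cor}_s(h_\theta)\ge1/2$. Since $B=O(\sqrt d)$, the cost is $O(d/\rho)$.

**Step 3: the SGD recursion.** Use the learning rate $\lambda'/A$, where for a small absolute constant $c_0$
$$
\lambda'=\frac{c_0}{d^2\bar\tau\log(2d/\delta)},\qquad n_0=\Big\lceil\frac{d\log(6d)}{\rho\lambda'}\Big\rceil,\qquad N=dn_0 .
$$
Then $N\lambda'\le\bar\tau$, and $N$ has the stated order. Also,
$$
\nu=16\pi^2d\,\lambda'\sqrt N\le16\pi^2\sqrt{c_0}\le1/8 .
$$

By (10) and (11), the update before projection is
$$
e_i^t=e_i^{t-1}-\lambda'a_i(e^{t-1})\sin(\pi e_i^{t-1})+\xi_i^t,
\qquad
a_i(e)=\frac{\rho\pi}{2d}\sum_{j\ge i}\ \prod_{l\le j,\ l\ne i}p(e_l).
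$$
The coefficient satisfies
$$
\frac{\rho\pi}{2d}\prod_{l<i}p(e_l)\le a_i(e)\le\frac\pi2 .
$$
The term $\xi_i^t$ is the sum of a martingale difference bounded by $2\pi\lambda'$ and a remainder bounded by $C\omega\lambda'$.

Let $S_i^t=\sum_{t'\le t}\xi_i^{t'}$. The remainders contribute at most $b/2$. By the maximal Azuma–Hoeffding inequality, the martingale part ever exceeds $b/2$ in absolute value with probability at most
$$
2\exp\big(-b^2/(32\pi^2N\lambda'^2)\big)\le\delta/d .
$$
So, with probability at least $1-\delta$, we have $|S_i^t|\le b$ for all $i$ and $t$. Assume this event.

**Step 4: convergence.** Put $v_i^t=e_i^t-S_i^t$. As long as the projection is inactive,
$$
v_i^t=(1-\alpha)v_i^{t-1}-\alpha S_i^{t-1},\qquad
\alpha=\lambda'a_i(e^{t-1})\frac{\sin(\pi e_i^{t-1})}{e_i^{t-1}} .
$$
For $|r|\le3/4$, the ratio $\sin(\pi r)/r$ lies in $[0.9,\pi]$, with value $\pi$ at $0$. Thus $\alpha\in[0,1]$ whenever $|e_i^{t-1}|\le3/4$.

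Initially $|v_i^0|=1/2$. By induction, $|v_i^t|\le1/2$ and $|e_i^t|\le1/2+b\le3/4$ at all times, and the projection is never active. The same recursion gives
$$
(|v_i^t|-b)_+\le(1-\alpha)(|v_i^{t-1}|-b)_+ . \tag{12}
$$
In particular, the inequality $|v_i|\le2b$ persists once it holds.

Suppose it holds for all $l<i$. Then $|e_l|\le1/(4d)$ for these $l$, and
$$
\prod_{l<i}p(e_l)\ge1-\frac{\pi^2}{64d}\ge0.9 .
$$
For coordinate $i$ this gives $\alpha\ge\lambda'\rho/d$. After $n_0$ further steps, (12) gives $(|v_i|-b)_+\le\frac12\cdot\frac1{6d}=b$, that is, $|v_i|\le2b$.

By induction on $i$, every coordinate satisfies $|e_i^N|\le3b=1/(4d)$ after $N=dn_0$ steps. Therefore $|\theta_N\cdot x-s\cdot x|\le1/4$ for every input. The most probable class is $s\cdot x$, and $2\cos(\pi/4)>1$ gives $h_{\theta_N}(x)=\chi_s(x)$. ∎
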